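# A Short Proof of the Recovery Guarantee for Structured Robust Euclidean Distance Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Euclidean Distance Matrix* (EDM) is often measured only between a few anchors and the remaining points, with some measurements grossly wrong. The main theorem of Kundu, Tasissa and Cai states that alternating projections (AltProj), followed by a Nyström extension, recover the Gram matrix from such data. This paper gives a short proof that includes the convergence of AltProj itself. Apart from textbook linear algebra, it uses only the matrix Chernoff inequality. The key step is the identity $L=ML^\dagger M$ for a truncated SVD $L$ of $M$, which replaces an infinite perturbation series by four terms. The proof also removes the condition number and one incoherence factor from the outlier tolerance. The original statement needs one correction: it is false when there are very few targets. We supply the missing condition, which is automatic whenever there are at least as many targets as anchors.

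## 1 Introduction

In sensor localization and molecular conformation, one must place $T$ points in $\mathbb R^d$ from incomplete and unreliable distances. In the anchor–target model, the distances among $m$ anchors are exact. The distances from the anchors to the $n=T-m$ targets contain sparse outliers, and nothing else is observed.

Kundu, Tasissa and Cai [1] proposed the framework RoDEoDB for this model. Suppose the EDM has rank $r=d+2$, incoherence $\mu$ and condition number $\kappa$, and the anchors are random. Their Theorem 1 asserts that RoDEoDB, with AltProj [2] as its outlier removal step, tolerates an outlier fraction of order $1/(r\mu^2\kappa^2)$. Their supplement contains fifteen auxiliary statements. It imports the convergence theorem for AltProj, incoherence estimates for submatrices [3], a CUR-type perturbation bound, and a row sampling lemma [4].

We show that a sampling estimate is the only outside input needed. Applied to the eigenvectors of the EDM, it controls both the anchor–target block and the geometry of the anchors. Two exact identities then do the rest, one for the truncated SVD and one for the Nyström error.

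**Related work.** Robust PCA followed by a Nyström step was proposed for this model in [5], and the analysis in [1] parallels that of robust CUR [3].

The deepest ingredient is the theorem of Netrapalli et al. [2]. Their proof reduces to symmetric matrices, expands the perturbed eigenvectors in a power series, and bounds every power of the sparse error. We keep their induction, their thresholding observation, and their treatment of the leading term of the series. We dispense with the symmetrization and the rest of the series. Other analyses of sparse perturbations include [6] and [7, Lemma 27], whose tolerances involve the condition number, and the leave-one-out argument of [8].

The link between the Nyström method and landmark embedding is due to Platt [9]. The bound on $Z$ in Lemma 5 is the exact-landmark case of the trilateration estimate of Arias-Castro, Javanmard and Pelletier [10]. Our passage from Gram matrices to points follows their Procrustes argument.

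**Main contributions.**

- We prove the guarantee of [1], with the necessary condition on $n$, without using any result of [1], [2] or [3].
- We give a short convergence proof for AltProj that works directly with rectangular matrices (Lemmas 3 and 4).
- The same argument tolerates an outlier fraction of order $1/(\mu r)$, and its iteration count does not depend on $T/m$.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. The ratio of the largest to the smallest nonzero one is $\kappa(M)$, and $M^\dagger$ is the pseudoinverse. The map $\mathcal H_k$ truncates the SVD after $k$ terms. The map $\mathcal T_\zeta$ sets to zero every entry of absolute value at most $\zeta$. We use Weyl's inequality $\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$.

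**Structured measurements.** Let $P=[p_1,\dots,p_T]\in\mathbb R^{d\times T}$ and $D_{ij}=\|p_i-p_j\|^2$. The anchor set is $\mathcal I$, of size $m$, and the target set is its complement $\mathcal J$, of size $n$. The corresponding columns of $P$ form $P_1$ and $P_2$. We observe
$$E=D(\mathcal I,\mathcal I),\qquad F=F^\star+S^\star,\qquad\text{where } F^\star=D(\mathcal I,\mathcal J)$$
and $S^\star$ holds the outliers.

**Anchor-centric operators.** Place the origin at the centroid of the anchors. Let $s\in\mathbb R^T$ equal $1/m$ on $\mathcal I$ and $0$ on $\mathcal J$, and put $J=I-\mathbf 1s^\top$. With the anchors listed first, the Gram matrix is
$$X^\star=-\tfrac12JDJ^\top=P^\top P=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}.$$
Let $H=I-\frac1m\mathbf 1_m\mathbf 1_m^\top$. Reading off blocks gives $A=-\frac12HEH$ and $B=\mathcal B(F^\star)$, where
$$\mathcal B(Y)=-\tfrac12H\left(Y-\tfrac1mE\mathbf 1_m\mathbf 1_n^\top\right).$$

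## 3 Proposed approach

We first recall the estimator analyzed in [1] and then state the guarantees.

**Algorithm 1** (RoDEoDB [1] with AltProj [2]). The input is $E$, $F$, $r=d+2$ and parameters $\xi_0,\beta,N$.

1. Set $S\leftarrow\mathcal T_{\xi_0}(F)$.
2. For each stage $k=1,\dots,r$ and each step $t=0,\dots,N$, set
$$M\leftarrow F-S,\quad L\leftarrow\mathcal H_k(M),\quad \zeta\leftarrow\beta\big(\sigma_{k+1}(M)+2^{-t}\sigma_k(M)\big),\quad S\leftarrow\mathcal T_\zeta(F-L).$$
3. Set $\hat F=L$, $\hat B=\mathcal B(\hat F)$ and $\hat X=\begin{bmatrix}A&\hat B\\\hat B^\top&\hat B^\top A^\dagger\hat B\end{bmatrix}$.
4. Keep the positive parts of the $d$ largest eigenvalues of $\hat X$, and factor the result as $\hat P^\top\hat P$ with $\hat P\in\mathbb R^{d\times T}$.

**Phase I.** Lines 1 and 2 are AltProj, run for $r(N+1)$ iterations with no early exit. The difficulty is to bound $L-F^\star$ entrywise. The identity $L=ML^\dagger M$ expresses each entry of $L$ through one row and one column of $M$, and these are controlled by incoherence and sparsity.

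**Phase II.** Lines 3 and 4 reconstruct the geometry. Since $A$ is exact, no pseudoinverse is perturbed, and the error has a closed form.

**Limitations.** As in [1], the guarantee concerns AltProj with suitably chosen parameters. It does not cover the subroutine DBAP used in the experiments of [1]. The initial threshold $\xi_0$ is a tuning parameter, as in [1, 6], and our admissible range contains the choice $1.2\|F^\star\|_\infty$ made in [1]. Appendix B explains why the default $\xi_0=\beta\|F\|$ of [2] cannot serve for all outliers. Constants are not optimized.

### 3.1 Theoretical results

**Definition 1** (incoherence). Let $D=U\Lambda U^\top$ be a compact eigendecomposition, with $U\in\mathbb R^{T\times r}$. The incoherence of $D$ is $\mu=\frac Tr\max_i\|U^\top e_i\|^2\ge1$.

**Definition 2** (sparsity). An $m\times n$ matrix is $\alpha$-sparse if no row has more than $\alpha n$ nonzero entries and no column has more than $\alpha m$.

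Throughout, $D$ has rank $r=d+2$, $\kappa=\kappa(D)$, $\varepsilon\in(0,1]$, and $\mathcal I$ is a uniformly random $m$-subset of $\{1,\dots,T\}$.

**Theorem 1.** *Suppose $q:=360\sqrt{\alpha\mu r}\le1$. Run Algorithm 1 with*
$$\beta=\frac{100\mu r}{\sqrt{mn}},\qquad \|F^\star\|_\infty\le\xi_0\le2\beta\|F^\star\|,\qquad 2^N\ge\frac{225\,q\kappa}{\varepsilon}.$$
*With probability at least $1-2r\exp\big(-0.8\min(m,n)/(\mu r)\big)$, for every $\alpha$-sparse $S^\star$,*
$$\frac{\|\hat X-X^\star\|}{\|X^\star\|}\le\frac{\varepsilon}{180\,\kappa}.$$

**Theorem 2.** *On the same event, with the minimum taken over orthogonal $d\times d$ matrices,*
$$\min_Q\|P-Q\hat P\|\le\tfrac5{18}\varepsilon\|D\|\,\|P^\dagger\|+\sqrt{\tfrac5{18}\varepsilon\|D\|}.$$

We now deduce the guarantee in the form given in [1]. Put $h(\delta)=\delta+(1-\delta)\log(1-\delta)$ for $\delta\in(0,1)$. The failure probability stated there is $2d\,T^{-ch(\delta)}$, with $c$ unspecified. The proof there obtains it from the bound $2d\cdot d^{-\gamma h(\delta)}$, so we take $c=\gamma\log d/\log T$.

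**Corollary 3** (Theorems 1 and 2 of [1]). *Let $\gamma\ge0$, $m\ge\gamma r\sqrt{T/m}\,\mu\log d$ and $\alpha\le360^{-2}/(r\mu^2\kappa^2)$. Assume also*
$$n\ge\sqrt2\,\gamma r\mu\log d,\tag{$*$}$$
*which is automatic if $n\ge m$. With suitable parameters and a total of*
$$O\Big(r\log\frac2\varepsilon\Big)\le O\Big(\frac Tm\frac{\kappa}{(1-\delta)\varepsilon}\Big)$$
*iterations, both $\|\hat X-X^\star\|\le\varepsilon\kappa^{-1}\|X^\star\|$ and the bound of Theorem 2 hold with probability at least $1-2d\,T^{-ch(\delta)}$.*

Condition $(*)$ does not appear in the theorem of [1], although that paper describes $m<n$ as the typical case. Its proof assumes that $F^\star$ has rank $r$, which can fail when targets are scarce. Appendix B shows that the statement is false without such a condition, and that the linear dependence of $(*)$ on $\gamma$ is necessary.

## 4 Conclusion

The recovery guarantee for RoDEoDB follows from one sampling estimate and two identities. Lemmas 3 and 4 use nothing about distances, so they also prove convergence of AltProj for general incoherent matrices. Whether a similar argument covers DBAP is left open.

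## References

[1] C. Kundu, A. Tasissa, H. Cai. A dual basis approach for structured robust Euclidean distance geometry. arXiv:2505.18414, 2025.

[2] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. arXiv:1410.7660, 2014.

[3] H. Cai, K. Hamm, L. Huang, D. Needell. Robust CUR decomposition: theory and imaging applications. arXiv:2101.05231, 2021.

[4] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 2011. arXiv:1011.1595.

[5] C. Kundu, A. Tasissa, H. Cai. Structured sampling for robust Euclidean distance geometry. arXiv:2412.10664, 2024.

[6] H. Cai, J.-F. Cai, K. Wei. Accelerated alternating projections for robust principal component analysis. arXiv:1711.05519, 2017.

[7] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708, 2017.

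[8] T. Wang, K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446, 2024.

[9] J. Platt. FastMap, MetricMap, and Landmark MDS are all Nyström algorithms. AISTATS, 2005.

[10] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. arXiv:1810.09569, 2018.

---

# Supplementary Material

## A Proofs

We use one external result.

**Matrix Chernoff inequality** [4, Theorem 2.2]. *Let $Y_1,\dots,Y_T$ be positive semidefinite $r\times r$ matrices with $\|Y_i\|\le R$ and $\sum_iY_i=I$. Let $Y$ be their sum over a uniformly random $\ell$-subset of the indices. Each of the events*
$$\lambda_{\min}(Y)\le\theta\ell/T\quad(0<\theta\le1),\qquad\qquad\lambda_{\max}(Y)\ge\theta\ell/T\quad(\theta\ge1)$$
*has probability at most $r\exp\big(-(1-\theta+\theta\log\theta)\,\ell/(TR)\big)$.*

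### A.1 Technical lemmas

#### A.1.1 Proof of spectral properties

**Lemma 1.** *The columns of $P^\top$ lie in the range of $U$. Moreover, $\sigma_d(P)^2\ge\frac12\sigma_r(D)$ and $\kappa\ge r-1$.*

*Proof.* With $g_i=\|p_i\|^2$, we have $D=(g\mathbf 1^\top+\mathbf 1g^\top)-2P^\top P$. So the range of $D$ lies in the span of $\mathbf 1$, $g$ and the $d$ columns of $P^\top$. It has dimension $d+2$, so it equals that span.

The bracketed matrix has rank at most two, so Weyl's inequality gives $\sigma_{d+2}(D)\le2\sigma_d(P)^2$.

Finally, $D$ is negative semidefinite on $\mathbf 1^\perp$ and has trace zero. It therefore has exactly one positive eigenvalue, equal to the sum of the absolute values of its $r-1$ negative eigenvalues. ∎

#### A.1.2 Proof of condition number and incoherence properties

Write $U_{\mathcal K}=U(\mathcal K,:)$. Call an index set $\mathcal K$ *good* if
$$\tfrac15\sqrt{|\mathcal K|/T}\le\sigma_r(U_{\mathcal K})\le\sigma_1(U_{\mathcal K})\le3\sqrt{|\mathcal K|/T}.$$
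Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the column space and the row space of $F^\star$.

**Lemma 2.**

(a) *A uniformly random $\ell$-subset fails to be good with probability at most $re^{-0.8\ell/(\mu r)}$.*

(b) *If $\mathcal I$ is good, then $\sigma_d(P_1)\ge\frac15\sqrt{m/T}\,\sigma_d(P)$.*

(c) *If $\mathcal I$ and $\mathcal J$ are good, then $F^\star$ has rank $r$, $\kappa(F^\star)\le225\kappa$ and $\sigma_r(F^\star)\le9\sqrt{m/T}\,\sigma_r(D)$. Moreover, with $\nu=25\mu r$,*
$$\|\Pi_1e_i\|\le\sqrt{\nu/m},\qquad\|\Pi_2e_j\|\le\sqrt{\nu/n}\qquad\text{for all }i,j.\tag{1}$$

*Proof.* (a) Let $u_i=U^\top e_i$ and $x=\ell/(\mu r)$. Apply the Chernoff inequality to $Y_i=u_iu_i^\top$, with $R=\mu r/T$ and $\theta\in\{1/25,\,9\}$. The failure probability is at most $r(e^{-0.83x}+e^{-11x})$, which is at most $re^{-0.8x}$ for $x\ge1$. For $x<1$ the claimed bound exceeds one.

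(b) By Lemma 1, $P^\top=UG$ for some $G$ with the same singular values as $P$. Then $P_1^\top=U_{\mathcal I}G$.

(c) Since $F^\star=U_{\mathcal I}\Lambda U_{\mathcal J}^\top$, for $k\le r$ we have
$$\frac{\sqrt{mn}}{25T}\sigma_k(D)\le\sigma_k(F^\star)\le\frac{9\sqrt{mn}}{T}\sigma_k(D).$$
This gives the first three claims. The column space of $F^\star$ is that of $U_{\mathcal I}$, so $\|\Pi_1e_i\|^2=u_i^\top(U_{\mathcal I}^\top U_{\mathcal I})^{-1}u_i\le25\mu r/m$. The bound for $\Pi_2$ follows in the same way. ∎

#### A.1.3 Proof of perturbation analysis

In Lemmas 3 and 4, $F^\star$ may be any rank-$r$ matrix satisfying (1) for some $\nu$. Put
$$b=\frac{\nu}{\sqrt{mn}},\qquad\rho=\sqrt{\alpha\nu}.$$
We measure an $\alpha$-sparse matrix $W$ by $\omega=\omega(W)=\rho\|W\|_\infty/b$. With this scaling,
$$\|W^\top e_i\|\le\omega\sqrt{\nu/m},\qquad\|We_j\|\le\omega\sqrt{\nu/n},\qquad\|W\|\le\rho\,\omega.\tag{2}$$
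The first two bounds follow by counting nonzero entries. The third holds because $\|W\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

**Lemma 3.** *Let $W$ be $\alpha$-sparse, $M=F^\star+W$ and $L=\mathcal H_k(M)$. If $\rho\le\frac14$ and $\omega<\sigma_k(M)$, then*
$$\|L-F^\star\|_\infty\le b\,\big(\sigma_{k+1}(M)+6\omega\big).$$

*Proof.* The SVD of $M$ shows that $L=ML^\dagger M$, and that $ML^\dagger$ and $L^\dagger M$ are orthogonal projectors. Expanding $M=F^\star+W$ gives
$$L-F^\star=\Pi_1\big(F^\star L^\dagger F^\star-F^\star\big)\Pi_2+\Pi_1\big(F^\star L^\dagger\big)W+W\big(L^\dagger F^\star\big)\Pi_2+WL^\dagger W.$$
Multiply by $e_i^\top$ on the left and by $e_j$ on the right. By (1) and (2),
$$\|L-F^\star\|_\infty\le b\Big(\|F^\star L^\dagger F^\star-F^\star\|+\omega\|F^\star L^\dagger\|+\omega\|L^\dagger F^\star\|+\omega^2\|L^\dagger\|\Big).$$

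We have $\omega\|L^\dagger\|\le1$ and $\|W\|\le\omega/4$. So the last term in the bracket is at most $\omega$. Substituting $F^\star=M-W$ shows that each of the two middle terms is at most $2\omega$. The same substitution gives
$$F^\star L^\dagger F^\star-F^\star=(L-M)+W-ML^\dagger W-WL^\dagger M+WL^\dagger W,$$
whose norm is at most $\sigma_{k+1}(M)+4\|W\|\le\sigma_{k+1}(M)+\omega$. ∎

**Lemma 4** (convergence of AltProj). *Let $S^\star$ be $\alpha$-sparse, with $\rho\le\frac1{72}$. If $\beta=4b$, $\|F^\star\|_\infty\le\xi_0\le2\beta\|F^\star\|$ and $2^N\ge72\rho\,\kappa(F^\star)$, then*
$$\|\hat F-F^\star\|\le\tfrac12\rho\,2^{-N}\sigma_r(F^\star).$$

By (1), $\|F^\star\|_\infty\le b\|F^\star\|$. So every $\xi_0$ between $\|F^\star\|_\infty$ and $8\|F^\star\|_\infty$ is admissible.

*Proof.* Write $\sigma_k=\sigma_k(F^\star)$ and $W=S^\star-S$, so that $M=F^\star+W$. Thresholding has the following property:
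$$\|L-F^\star\|_\infty\le\zeta,\quad S=\mathcal T_\zeta(F-L)\quad\Longrightarrow\quad\operatorname{supp}W\subseteq\operatorname{supp}S^\star,\quad\|W\|_\infty\le2\zeta.\tag{3}$$
Indeed, $F-L$ is entrywise within $\zeta$ of $S^\star$. So $\mathcal T_\zeta$ erases it off the support of $S^\star$, and $\mathcal T_\zeta$ moves no entry by more than $\zeta$.

We show by induction that, at the start of step $(k,t)$,
$$\operatorname{supp}W\subseteq\operatorname{supp}S^\star\quad\text{and}\quad\omega(W)\le\tau/4,\qquad\text{where }\tau=\sigma_{k+1}+2^{-t}\sigma_k.\tag{4}$$
For step $(1,0)$, apply (3) with $L=0$ and $\zeta=\xi_0$. It gives $\omega\le16\rho\sigma_1\le\tau/4$.

Assume (4). By (2) and Weyl's inequality, $|\sigma_j(M)-\sigma_j|\le\tau/16$ for all $j$. Hence $3.5\,b\tau\le\zeta\le4.5\,b\tau$. Since $\sigma_k\ge\tau/2$, we also have $\sigma_k(M)>\omega$. Lemma 3 now yields
$$\|L-F^\star\|_\infty\le b\left(\tfrac{17}{16}\tau+\tfrac32\tau\right)\le\zeta.$$
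By (3), the new $W$ has the required support and satisfies $\omega\le9\rho\tau$. There are two cases for the next step.

- If $t<N$, then $9\rho\tau\le\tau/8$, and the next value of $\tau$ is at least $\tau/2$.
- If $t=N$ and $k<r$, then $9\rho\tau\le\frac18\sigma_{k+1}+\frac18\sigma_k/\kappa(F^\star)\le\frac14\sigma_{k+1}$, and the next value of $\tau$ is at least $\sigma_{k+1}$.

In both cases (4) persists. At the last step $\tau=2^{-N}\sigma_r$, and therefore
$$\|L-F^\star\|\le\sigma_{r+1}(M)+\|W\|\le2\|W\|\le\tfrac12\rho\,2^{-N}\sigma_r.\qquad∎$$

**Lemma 5** (Nyström error). *If $P_1$ has rank $d$, then*
$$\frac{\|\hat X-X^\star\|}{\|X^\star\|}\le3z+z^2,\qquad\text{where }z=\frac{\|\hat F-F^\star\|}{2\sigma_d(P_1)\|P\|}.$$

*Proof.* Let $\Delta=\hat B-B=-\frac12H(\hat F-F^\star)$ and $Z=(P_1^\dagger)^\top\Delta$. Then $\|\Delta\|\le z\|P\|^2$ and $\|Z\|\le z\|P\|$. Since $A^\dagger=P_1^\dagger(P_1^\dagger)^\top$ and $(P_1^\dagger)^\top\hat B=P_2+Z$,
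$$\hat X-X^\star=\begin{bmatrix}0&\Delta\\\Delta^\top&P_2^\top Z+Z^\top P_2+Z^\top Z\end{bmatrix}.$$
This matrix has norm at most $\|\Delta\|+2\|P\|\|Z\|+\|Z\|^2$, and $\|X^\star\|=\|P\|^2$. ∎

### A.2 Proof of main results

*Proof of Theorem 1.* Each of $\mathcal I$ and $\mathcal J$ is a uniformly random subset of its size. By Lemma 2(a), both are good with the stated probability. Assume that they are.

By Lemma 2(c), Lemma 4 applies with $\nu=25\mu r$ and $\rho=q/72$. It gives
$$\|\hat F-F^\star\|\le\tfrac92\,\rho\,2^{-N}\sqrt{m/T}\,\sigma_r(D).$$
By Lemmas 2(b) and 1,
$$2\sigma_d(P_1)\|P\|\ge\tfrac25\sqrt{m/T}\,\sigma_d(P)^2\ge\tfrac15\sqrt{m/T}\,\sigma_r(D).$$
Hence $z\le\frac{45}2\rho\,2^{-N}\le\varepsilon/(720\kappa)$. Lemma 5 bounds the relative error by $4z$. ∎

*Proof of Theorem 2.* Since $\mathcal I$ is good, $\|JU\|\le1+\sqrt{T/m}\,\|U_{\mathcal I}\|\le4$, and so $\|X^\star\|\le8\|D\|$. The matrix $X^\star$ is positive semidefinite of rank $d$. Thus every eigenvalue discarded in Line 4 has absolute value at most $\|\hat X-X^\star\|$. It follows that $\Gamma=\hat P^\top\hat P-P^\top P$ satisfies
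$$\|\Gamma\|\le2\|\hat X-X^\star\|\le\tfrac5{18}\varepsilon\|D\|.$$

Following [10], use the polar decomposition to choose an orthogonal $Q$ such that $K=Q\hat PP^\dagger$ is positive semidefinite. Then $K^2-I=(P^\dagger)^\top\Gamma P^\dagger$. With $\Pi=P^\dagger P$,
$$Q\hat P-P=(K-I)P+Q\hat P(I-\Pi)=(K+I)^{-1}(P^\dagger)^\top\Gamma\,\Pi+Q\hat P(I-\Pi).$$
The first term has norm at most $\|P^\dagger\|\|\Gamma\|$. The second has squared norm $\|(I-\Pi)\Gamma(I-\Pi)\|\le\|\Gamma\|$. ∎

*Proof of Corollary 3.* Here $q\kappa\le1$, so $N=\lceil\log_2(225/\varepsilon)\rceil$ suffices, as does any larger $N$. Since $r\le\kappa+1$ by Lemma 1, the total $r(N+1)$ is $O(\kappa/\varepsilon)$.

It remains to compare probabilities. The claim is vacuous for $d=1$, so assume $d\ge2$, which gives $r\le2d$. Put $x=\min(m,n)/(\mu r)$. Then $x\ge\sqrt2\,\gamma\log d$: if $m\le n$ this follows from $T/m\ge2$, and otherwise it is $(*)$. Since $h(\delta)\le1$, it suffices to bound the failure probability by $2de^{-x/\sqrt2}$.

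If $x\ge8$, then $2re^{-0.8x}\le2de^{-x/\sqrt2}$, and Theorems 1 and 2 apply.

If $x<8$, then $\alpha\min(m,n)<1$, which forces $S^\star=0$. Take $\beta=1$ and $\xi_0\ge\|F^\star\|_\infty$. Since $\|F-\mathcal H_k(F)\|_\infty\le\sigma_{k+1}(F)$, the matrix $S$ stays zero and $\hat F=F^\star$. By Lemmas 2(b) and 5, recovery is exact whenever $\mathcal I$ is good. This fails with probability at most $re^{-0.8x}\le2de^{-x/\sqrt2}$. ∎

## B Necessity of the conditions

This section is not used in the proofs above.

**The number of targets.** Fix any $\alpha>0$ and an integer $n\ge1/\alpha$. Let $T\to\infty$ through multiples of four, with $m=T-n$. In the plane, take the origin $o$ and the vertices $v_1,v_2,v_3$ of an equilateral triangle inscribed in the unit circle. Put $T/4$ points at each of these four locations. The EDM of the locations has eigenvalues $-3,-3,3\pm\sqrt{12}$. So $r=4$, $\mu=1$, and $\kappa$ does not depend on $T$.

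Label the points so that $p_1=v_1$, $p_2=v_2$, and the points at $o$ come last. Let $D$ be their EDM, and let $D'$ be the EDM after exchanging $p_1$ and $p_2$. Consider the event that one target lies at $v_1$ and is not point 1, and all other targets lie at $o$. Its probability tends to $n4^{-n}$. On this event,
$$D'(\mathcal I,\mathcal J)=D(\mathcal I,\mathcal J)+S^\star,\qquad S^\star=3(e_1-e_2)e_1^\top,$$
and $S^\star$ is $\alpha$-sparse for large $T$.

The instances $(D,S^\star)$ and $(D',0)$ thus present the same $F$ to AltProj. Their clean blocks differ only by a row exchange, so tuning by singular values, incoherence or largest entry gives the same parameters. Both instances therefore produce the same $\hat F$.

The two errors $\hat B-B$ then differ by a matrix of norm $\frac12\|HS^\star\|=3/\sqrt2>2$. So $\|\hat X-X^\star\|>1$ in at least one instance. In both instances $\|X^\star\|\le\operatorname{tr}X^\star\le3T$. With $\varepsilon=1/(3T)$ and $T$ large, one of the two instances therefore violates the conclusion of [1, Theorem 1] with probability at least $4^{-n-1}$.

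The hypothesis of [1] permits $\gamma$ of order $T$ here, so the failure probability claimed there tends to zero. It also tends to zero if $c$ is read as any fixed positive constant. The unrestricted statement is therefore false. Moreover, the inequality $4^{-n-1}\le4\cdot2^{-\gamma h(\delta)}$ forces $n\ge\frac12\gamma h(\delta)-2$, so $(*)$ has the correct order in $\gamma$.

**The initial threshold.** Suppose $\xi_0=\beta\|F\|$, with $\beta\in(0,1)$ and $N$ fixed. Place an outlier of size $y$ at position $(i,j)$ and one of size $y^2$ elsewhere, and let $y\to\infty$. Line 1 removes only the larger outlier.

Inductively, $M$ and $L$ both equal $ye_ie_j^\top+O(1)$. Indeed, $\zeta=O(y)$, so the larger outlier is removed at every step. The leading singular vectors of $M$ tend to $e_i$ and $e_j$ up to sign, so $|(M-L)_{ij}|\le o(1)\,\sigma_{k+1}(M)\le\zeta$, and the smaller outlier is never removed. Every other entry of the next $M$ is an entry of $F^\star$ or of $L$, and so stays bounded.

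Hence the error grows like $y$. With an iteration count independent of the outliers, this default must be replaced by a tuned $\xi_0$.
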